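# Many Twenty Questions Games Can Share the Cost of Ending With Yes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding many objects together removes the rounding loss of a Huffman code. In Twenty Questions, however, each object must also be named and receive its own "Yes." We prove a source coding theorem under this constraint. For $k$ independent finite-valued objects, the optimal average number of questions lies between $\sum_i R(X_i)$ and $\sum_i R(X_i)+200$, whatever $k$ and the distributions may be. Here $R$ is an explicit replacement for the entropy. It exceeds the entropy by at most $-\log_2(1-2^{-n})$ when no probability exceeds $1/n$, for an integer $n$. For dependent objects confirmed in a fixed order, a chain rule for $R$ is accurate to $O(\log k)$, and an error of this order can occur.

**Index Terms.** Twenty questions game, entropy, source coding, one-ended codes, guessing.

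## I. Introduction

An evening of Twenty Questions seldom stops at one game. Suppose the answerer picks all of the evening's objects $X_1,\dots,X_k$ in advance, each from a finite set. The questioner knows their distribution and may ask any yes-or-no question about them. A question of the form "Is $X_i=a$?" is a *guess*, and any other question is a *hint*. An object is *confirmed* when a guess about it is answered "Yes." Play ends when all $k$ objects are confirmed. Let $L_{yes}$ be the least possible average number of questions.

Gill and Wu [1] studied $k=1$ and proved that $H(X)<L_{yes}<H(X)+1$ for nonconstant $X$. Their trees are the "1"-ended codes of Berger and Yeung [2], for which the upper bound also appears in [3]. An optimal code can be found in quadratic time [4]. Dagan et al. [5] showed that comparisons and guesses suffice to find $X$ within one question of the entropy.

Without confirmations, a Huffman code for the whole batch loses less than one question in total. With them, these results leave an uncertainty proportional to $k$. How much of the cost of "Yes" is mere rounding, and how much is unavoidable?

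In this paper, we first show by example that separate play is not optimal. We then identify the true cost $R(X_i)$ of an object, and prove that for independent objects
$$\sum_i R(X_i)\le L_{yes}\le\sum_i R(X_i)+200.$$
We have not tried to optimize the constant. We also treat the worst case and dependent objects.

Guessing after a hint has been studied before, for example in [6]. Our $R$ is a rate-distortion Lagrangian in Blahut's form [7], with the number of guesses as distortion. For copies of one fixed source, ordinary lossy coding therefore attains the leading term, with an excess of order $\log k$ [8]. We will see that removing this excess can require alternating hints and guesses. This exploits the fact that confirmed objects are known, as in coding with feed-forward [9]. The construction borrows ideas from posterior matching [10], bits-back coding [11], and the interval algorithm [12]. All logarithms are base two.

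## II. Bar Bet: Two Games for Less Than Twice the Price

Let $X_1,X_2$ be independent and uniform on $\{1,2,3,4\}$. One such game takes $2.5$ questions on average [1], so two ought to take five.

Instead, open with "Is $X_1+X_2\le5$?" If so, guess each object in the order $1,2,3,4$. If not, use the order $4,3,2,1$. The number of guesses is then $\min(X_1+X_2,\,10-X_1-X_2)$, and the average number of questions is
$$1+\frac{2\cdot2+4\cdot3+6\cdot4+4\cdot5}{16}=4.75.$$
The bet improves as the evening goes on. We will see that the cost per game tends to $\log(64/15)\approx2.093$, which is still above the entropy.

## III. The Price of a Yes

Let $X$ have probabilities $p_1\ge\dots\ge p_n>0$. A *list* is a sequence of distinct values, possibly empty, to be guessed in order. For a list $u$, put $g_u(a)=2^{-j}$ if $a$ is its $j$th entry, and $g_u(a)=0$ if $a$ is absent. Edmonds' description of the vertices of a polymatroid [13] says that the convex hull of the vectors $g_u$ is
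$$\mathcal K=\{q\ge0:\ q(S)\le1-2^{-|S|}\text{ for every set }S\}.$$
Define
$$R(X)=\min_{q\in\mathcal K}\ \sum_a p_a\log\frac1{q(a)}.$$

To compute $R$, plot the points $(1-2^{-j},\ p_1+\dots+p_j)$ for $0\le j\le n$, and draw their least concave majorant. Its corners divide $1,\dots,n$ into consecutive *blocks*. Let $y(a)$ be the slope over the block containing $a$. This is a special case of Fujishige's construction [14].

**Lemma III.1 (Block Lemma).** *The minimum is attained at $q^*(a)=p_a/y(a)$, so*
$$R(X)=H(X)+E\log y(X).$$
*Moreover, every list satisfies*
$$\sum_a y(a)g_u(a)\le1.\tag{1}$$

*Proof.* The points lie on or below the majorant, so $q^*(1)+\dots+q^*(j)\le1-2^{-j}$, with equality at corners. The vector $q^*$ is nonincreasing within blocks. At an interior corner $j$ we have $q^*(j)\ge2^{-j}>q^*(j+1)$. Thus $q^*$ is sorted, and $q^*\in\mathcal K$.

Since $y$ is positive and nonincreasing, the left side of (1) is at most $\sum_j y(j)2^{-j}$. This is the total rise of the majorant, namely 1. Hence $E[q(X)/q^*(X)]\le1$ for all $q\in\mathcal K$, and Jensen's inequality shows that $q^*$ is optimal. ∎

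Note that $y\ge1$ on the first block, since the first slope is the largest.

For the uniform distribution on $n$ values there is one block, and
$$R(X)=\log\frac{n}{1-2^{-n}}.$$
More generally, suppose $X$ has any number of values, but $p_1\le1/n$. Concavity of $s\mapsto1-2^{-s}$ gives $(1-2^{-n})p\in\mathcal K$, so
$$H(X)<R(X)\le H(X)-\log(1-2^{-n}).$$
If no value has probability above $1/20$, the surcharge is below $1.4\times10^{-6}$ questions.

The next lemma allows the questioner to move among the objects in any way. We always prune a strategy to the nodes that some outcome reaches.

**Lemma III.2 (Fair-Coin Lemma).** *For independent objects, $L_{yes}\ge\sum_iR(X_i)$.*

*Proof.* For a set $A$ of values of $X_i$, let $V_i(A)$ be the maximum of $\sum_a y_i(a)g_u(a)$ over lists drawn from $A$. By (1), $V_i(A)\le1$. Placing $a\in A$ in front of the best list for $A\setminus\{a\}$ shows that
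$$\tfrac12y_i(a)+\tfrac12V_i(A\setminus\{a\})\le V_i(A).\tag{2}$$

Give each node of the strategy a value, which is a product of $k$ factors. The $i$th factor is $y_i(a)$ if $X_i$ has been confirmed as $a$. Otherwise it is $V_i(A)$, where $A$ is the set of values not yet guessed for $X_i$.

Hints and redundant guesses leave the value unchanged. By (2), every node's value is therefore at least half the sum of its children's values. The root has value at most 1, and distinct outcomes $x$ reach distinct leaves. Writing $\ell(x)$ for the number of questions,
$$1\ge\sum_x2^{-\ell(x)}\prod_iy_i(x_i)=E\,\frac{2^{-\ell(X)}}{\prod_iq_i^*(X_i)}.$$
Take logarithms and apply Jensen's inequality. ∎

## IV. Bounds on the Average Number of Questions

In this section we match Lemma III.2 to within a constant. We grow a binary tree whose guesses are specified but whose hints are left blank. Many paths are then consistent with each outcome. At the end we word the hints so that each outcome takes its shortest path.

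A *frontier* is a nonempty, possibly infinite, set of leaves of the tree built so far. Its *mass* $Z$, the *weight* $w(v)$ of each of its nodes, and its *spread* $\Psi$ are
$$Z=\sum_v2^{-\operatorname{depth}(v)},\qquad w(v)=\frac{2^{-\operatorname{depth}(v)}}Z,\qquad \Psi=\Big(\sum_v\sqrt{w(v)}\Big)^{1/2}.$$
Since $1=\sum_v w(v)\le\Psi^2\sqrt{\max_v w(v)}$, some node of the frontier has depth at most
$$\log(1/Z)+4\log\Psi.\tag{3}$$

A *round* is a finite family of lists $u$, repetitions allowed, with probabilities $\mu(u)$. Its result $o$ is either a confirmed value or the symbol $\bot$, meaning that the list ran out. Put $g_u(\bot)=2^{-|u|}$ and $q(o)=\sum_u\mu(u)g_u(o)$. When $q(o)>0$, define
$$\pi_o(u)=\frac{\mu(u)g_u(o)}{q(o)},\qquad \beta(o)=\sum_u\sqrt{\mu(u)\pi_o(u)},\qquad s(o)=\sum_u\sqrt{\pi_o(u)}.$$
By Cauchy–Schwarz, $\beta(o)\le1$, and $s(o)^2$ is at most the number of lists that can produce $o$. We need two lemmas.

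**Lemma IV.1 (Recycling Lemma).** *Given a round, any frontier can be extended by hints, followed by lists, with the following property. For each result $o$ with $q(o)>0$, the nodes where $o$ occurs form a frontier of mass $Zq(o)$ and spread*
$$\Psi'\le\frac{1+\beta(o)}2\,\Psi+13\,s(o).$$
*If the round has only one list, then $\Psi'=\Psi$.*

*Proof.* Suppose the frontier has $N_d>0$ nodes of depth $d$, each of weight $w_d$. Lay them end to end as half-open intervals of length $w_d$. Cut their union into intervals $J_{d,u}$ of lengths $\mu(u)N_dw_d$.

If a node's interval lies inside some $J_{d,u}$, attach the list $u$ to it. Otherwise place a hint there, give half of the interval to each child, and repeat. This assigns all but finitely many points for each $d$. Thus list $u$ receives total weight $\mu(u)$, which proves the claim about mass. A node of weight $w$ assigned to $u$ yields a new node of weight $w\pi_o(u)/\mu(u)$, if $u$ can produce $o$. With only one list, nothing is split and the weights do not change.

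At most $\mu(u)N_d$ nodes of depth $d$ are assigned to $u$ without being split. Together, the unsplit nodes therefore contribute at most $\beta(o)\Psi^2$ to $\Psi'^2$.

Any other piece in $J_{d,u}$ has a parent that straddles an endpoint of $J_{d,u}$. So there are at most two such pieces of each length, and their lengths differ by powers of two. Put $\kappa=\sum_{j\ge0}2^{-j/2}=2+\sqrt2$. These pieces contribute at most $2\kappa\sqrt{\pi_o(u)N_dw_d}$. By Cauchy–Schwarz,
$$\sum_d\sqrt{N_dw_d}\le\Big(\sum_dN_d\sqrt{w_d}\Big)^{1/2}\Big(\sum_d\sqrt{w_d}\Big)^{1/2}\le\Psi\sqrt\kappa.$$
Since $2\kappa^{3/2}<13$,
$$\Psi'^2\le\beta(o)\Psi^2+13s(o)\Psi\le\Big(\frac{1+\beta(o)}2\Psi+13s(o)\Big)^2.\qquad∎$$

Two obstacles remain. For large alphabets $s$ may be large, and $\beta$ may be arbitrarily close to 1. We handle the first by postponing improbable values. We handle the second by occasionally exchanging two guesses. Doing so with probability $\eta$ shrinks the spread at a rate of order $\eta$, yet costs only order $\eta^2$.

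**Lemma IV.2 (Exchange Lemma).** *Suppose the first block of $X$ has at least two values. Let $m\ge20$ be an integer and $0\le\eta\le1/2$. Then $X$ can be played from any frontier so that each value $a$ leaves a frontier of mass $Zq(a)$ and spread at most $\gamma(a)\Psi+32\sqrt m$. Here $q$ and $\gamma$ do not depend on the frontier, $0\le\gamma\le1$, and*
$$E\log\frac1{q(X)}\le R(X)+2\eta^2+\frac3m,\qquad E\gamma(X)\le1-\frac{\eta}{300}.$$

*Proof.* Call the values $a\le m$ the *head* and the others the *tail*. Let $\theta$ be the probability of the tail, which may be empty.

*The rounds.* By Carathéodory's theorem, the restriction of $q^*$ to the head is a mixture $\mu_0$ of at most $m+1$ lists of head values. Let $u'$ be $u$ with its first two entries exchanged, and put $u'=u$ if $|u|<2$. The first round uses $u$ with probability $(1-\eta)\mu_0(u)$ and $u'$ with probability $\eta\mu_0(u)$. Its result $\bot$ has mass factor
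$$f=1-q^*(\text{head})\ge q^*(\text{tail}).$$
If the tail is nonempty, follow $\bot$ by a second round. For each $j>m$, it uses the list $j,j+1,\dots,\min(j+m-1,n)$ with probability $p_j/\theta$.

Put $\gamma(a)=(1+\beta(a))/2$, where $\beta(a)$ belongs to the round that finds $a$. Lemma IV.1 gives the claimed spread, because $13\sqrt{2m+2}+13\sqrt m\le32\sqrt m$.

Exchanged entries always lie in the first block $B$. This is clear if $B$ contains the head. If instead the head contains $B$, then $q^*(B)=1-2^{-|B|}$ forces every list of $\mu_0$ to begin with all of $B$.

*The cost.* On the head, $q(a)=q^*(a)(1+\eta\delta(a))$ with $-1/2\le\delta\le1$. Exchanges only move mass within $B$, where $p$ is proportional to $q^*$. Hence $\sum_{a\le m}p_a\delta(a)=0$. Since $-\ln(1+r)\le-r+r^2$ for $r\ge-1/2$, the head costs at most $2\eta^2$ more under $q$ than under $q^*$.

On the tail, the ordering of the probabilities gives
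$$q(m+i)\ge\frac{f\,p_{m+i}}\theta\big(1-2^{-\min(i,m)}\big).$$
By the log-sum inequality and $f\ge q^*(\text{tail})$,
$$\sum_{a>m}p_a\log\frac{\theta}{fp_a}\le\sum_{a>m}p_a\log\frac1{q^*(a)}.$$
The remaining factor costs at most $\sum_i2p_{m+i}(2^{-i}+2^{-m})\le3/m$, since $p_{m+1}\le1/m$. This proves the first inequality.

*The shrinkage.* It suffices to show $E[1-\beta(X)]\ge\eta/144$. Let $\nu$ be the $\mu_0$-probability of a list with fewer than two entries. We consider two cases.

First suppose $\nu\le1/2$. For a head value $a$, with $U$ the random list of the first round,
$$1-\beta(a)\ge\frac{1-\beta(a)^2}2=\frac{\operatorname{Var}\sqrt{g_U(a)}}{2q(a)}\ge\frac{\eta(1-\eta)}{2q(a)}\sum_u\mu_0(u)\Big(\sqrt{g_u(a)}-\sqrt{g_{u'}(a)}\Big)^2.$$
For each list with $|u|\ge2$, the squares sum over $a$ to $2(2^{-1/2}-2^{-1})^2>1/12$. They vanish outside $B$, and head values in $B$ have $p_a/q(a)\ge1/(1+\eta)\ge2/3$. Thus $E[1-\beta(X)]\ge\eta(1-\nu)/72\ge\eta/144$.

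Now suppose $\nu>1/2$. Then $B$ extends beyond the head, and $f\ge\nu/2>1/4$. Since $p\ge q^*$ on $B$,
$$\theta\ge f-2^{-|B|}>1/4-2^{-m}.$$
Let $F(a)$ be the probability that the second-round list starts at or before $a$. Only those lists can find $a$, so $\beta(a)\le\sqrt{F(a)}$. Therefore
$$E[1-\beta(X)]\ge\frac12\sum_{a>m}p_a(1-F(a))=\frac14\Big(\theta-\frac1\theta\sum_{a>m}p_a^2\Big)\ge\frac{\theta-1/m}4>\frac{\eta}{144}.\qquad∎$$

**Theorem IV.3.** *For independent finite-valued objects $X_1,\dots,X_k$,*
$$\sum_iR(X_i)\le L_{yes}\le\sum_iR(X_i)+200.$$
*The upper bound is attained by a strategy that confirms the objects in order.*

*Proof.* The lower bound is Lemma III.2.

For the upper bound, suppose $X_i$ begins with exactly $h$ blocks of size one. On these values $q_i^*(j)=2^{-j}$. Guess them first, as a round with one list, which leaves the spread unchanged. Let $\alpha_i$ be the probability that all these guesses fail. If $\alpha_i>0$, the conditional distribution has the remaining blocks, and its optimal vector is $2^hq_i^*$. So Lemma IV.2 applies to it, and nothing has been lost so far.

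We use that lemma with parameters that depend on how much play remains. For $0\le i\le k$, set
$$t_i=2^{20}+\sum_{j>i}\alpha_j,\qquad\eta_i=\frac{900}{t_i},\qquad m_i=\lfloor t_i^2\rfloor.$$
Starting at the root, play $X_i$ in this way from the frontier of each prefix $x_1,\dots,x_{i-1}$. Different prefixes have disjoint frontiers, so the constructions do not interfere. Let $Z_i$ and $\Psi_i$ be the mass and spread of the frontier belonging to $X_1,\dots,X_i$.

Since $\alpha_i/t_i^2\le2(1/t_i-1/t_{i-1})$, the extra costs telescope:
$$E\log\frac1{Z_k}-\sum_iR(X_i)\le\sum_i\alpha_i\frac{2\cdot900^2+4}{t_i^2}\le\frac{2(2\cdot900^2+4)}{2^{20}}<4.$$

Since $X_i$ is independent of $\Psi_{i-1}$,
$$E\Psi_i\le\Big(1-\frac{3\alpha_i}{t_i}\Big)E\Psi_{i-1}+32\alpha_it_i.$$
We claim that $E\Psi_i\le32t_i^2$. This holds for $\Psi_0=1$. With $r=\alpha_i/t_i$, the induction step is the inequality $(1-3r)(1+r)^2+r\le1$. In particular, $E\Psi_k\le2^{45}$.

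Finally, for each outcome $x$, choose a shallowest node of its last frontier. Keep only the finitely many paths to the chosen nodes. At each blank hint, ask "Does the path chosen for $X$ pass through the right child of this node?" The guesses on the path of $x$ are answered truthfully for $x$, so play follows that path. By (3) and Jensen's inequality, the average number of questions is at most
$$\sum_iR(X_i)+4+4\cdot45.\qquad∎$$

## V. The Worst Case and the Timing of Hints

The same method works against an answerer who chooses the objects maliciously.

**Theorem V.1.** *Suppose $X_i$ has exactly $n_i$ possible values, whatever the earlier objects are. Put*
$$W=\sum_i\log\frac{n_i}{1-2^{-n_i}}.$$
*Some strategy always finishes within $W+49$ questions. If the sets of possible values are fixed in advance, every strategy needs at least $W$ questions on some outcome.*

*Proof.* For the lower bound, apply Lemma III.2 to independent uniform objects.

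For the upper bound, an object with one value takes one guess and leaves the spread unchanged. For an object with $n\ge2$ values, use the $n$ cyclic shifts of a full list with equal probabilities. Every value then has
$$q=\frac{1-2^{-n}}n,\qquad s=(1+\sqrt2)\sqrt{\frac{1-2^{-n/2}}{1+2^{-n/2}}},\qquad\beta=\frac s{\sqrt n}.$$
We have $\beta<0.986$, by direct calculation for $n\le5$ and from $s<1+\sqrt2$ for $n\ge6$. Lemma IV.1 gives $\Psi'\le0.993\Psi+31.5$, so the spread never exceeds $4500$. Now apply (3), noting that $4\log4500<49$. ∎

For example, every card of a shuffled $n$-card deck can be named, and receive its own "Yes," within $\log n!+51$ questions.

The bar bet asked its hint first and made its guesses afterward. Such strategies cannot keep the error bounded.

**Theorem V.2.** *For $k$ independent fair coins, a strategy that asks all hints before all guesses averages at least $k\log(8/3)+\frac12\log k-O(1)$ questions.*

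*Proof.* Suppose the hints end at a node $v$ of depth $h_v$. From there, the sequence of answers to the first guess about each coin determines the outcome. So at most $\binom kd$ outcomes through $v$ have $d$ wrong first guesses, and each takes at least $h_v+k+d$ questions.

The binomial distribution with parameter $1/3$ has maximum $O(k^{-1/2})$, so $\binom kd=O(2^d(3/2)^k/\sqrt k)$ uniformly in $d$. Sum over $d\le t-k-h_v$ and use $\sum_v2^{-h_v}\le1$. This gives
$$\Pr[\ell(X)\le t]=O\big(2^t(3/8)^k/\sqrt k\big)$$
for every $t$, which implies the claim. ∎

## VI. Dependent Objects

We now allow any joint distribution, but require the objects to be confirmed in order. A guess about $X_i$ made before $X_{i-1}$ is confirmed counts only as a hint. Let $\vec L_{yes}$ be the optimal average under this rule. Let $\vec R$ be the sum over $i$ of the average value of $R$ for the conditional distribution of $X_i$ given $X_1,\dots,X_{i-1}$.

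**Theorem VI.1.** *For any $k$ finite-valued objects,*
$$\vec R\le\vec L_{yes}\le\vec R+6\log k+29.$$
*For every sufficiently large $k$, there is a three-state Markov chain, depending on $k$, with $\vec L_{yes}\ge\vec R+\frac1{40}\log k$.*

*Proof.* For the lower bound, repeat the proof of Lemma III.2. Take $y_i$ from the conditional distribution given the confirmed prefix, and use the factor 1 for objects whose turn has not come.

For the upper bound, apply the construction of Theorem IV.3 to the conditional distributions, with $\eta=0$ and $m=20k$. The extra costs total at most $3/20$. The final spread is at most $1+32k\sqrt{20k}\le145k^{3/2}$. Now use (3).

*The chain.* Put $\epsilon=k^{-1/10}$ and $m=\lceil\epsilon^{-3}\rceil$. The states are $a,b,c$, and $c$ is absorbing. Until absorption, each object equals $c$ with probability $1/k$. Otherwise it equals $a$ or $b$, with conditional probabilities $(2-\epsilon)/3$ and $(1+\epsilon)/3$. Before absorption, Lemma III.1 gives
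$$q^*=\Big(\frac{2-\epsilon}4,\ \frac{1+\epsilon}4,\ \frac18\Big).$$
Let $N$ be the position of the first $c$, with $N=k+1$ if there is none. Fix an optimal strategy and put $G=\vec L_{yes}-\vec R$. We may assume $G\le\log k$.

The nodes at which a given prefix $x_1,\dots,x_i$ has just been confirmed form a frontier. Call its mass $Z_i$, and put $Q_i(x_i)=Z_i/Z_{i-1}$. The vector $Q_i$ depends only on $x_1,\dots,x_{i-1}$. It gives the probability of each confirmation if we pick a node of the previous frontier by weight and answer with fair coins. Inequality (2), with $y$ the indicator of $\{a,b\}$, shows that $Q_i(a)+Q_i(b)\le3/4$.

Let $z_i\le1$ be the weight of the frontier node that play actually visits. Each $c$ takes at least one question, whereas $\log(1/q^*)$ charges three for the first $c$ and one for each later $c$. Hence
$$G+2\ge E\log\frac1{z_{N-1}}+E\sum_{i<N}D_i,\qquad D_i=\sum_{o\in\{a,b\}}\frac43q^*(o)\log\frac{q^*(o)}{Q_i(o)}\ge0.\tag{4}$$

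Call step $i$ *good* if $Q_i$ is within $1/(8m)$ of $q^*$ at both $a$ and $b$, and *bad* otherwise. By Pinsker's inequality, a bad step has $D_i=\Omega(m^{-2})$. So (4) bounds the expected number of bad steps before $N$ by $O(m^2\log k)$. Each is followed by absorption within $m$ steps with probability at most $m/k$. Since $m^3\log k/k\to0$, the following event has probability $1-1/e-o(1)$: we have $m<N\le k$, and the $m$ steps before $N$ are all good.

Consider a good step $i<N$, and put $g(a)=1/2$ and $g(b)=1/4$. If the first guess about $X_i$ is $a$, then
$$z_i\le z_{i-1}\frac{g(X_i)}{Q_i(X_i)}\le z_{i-1}\frac{g(X_i)}{q^*(X_i)}\Big(1-\frac1{2m}\Big)^{-1}.$$
Otherwise, let $z$ be the probability that the fair-coin experiment reaches the node of that first guess. From there it confirms $a$ with probability at most $1/4$, so $Q_i(a)\le1/2-z/4$. Goodness forces $z\le2\epsilon$, and then
$$z_i\le\frac{z}{2Q_i(X_i)}\le5\epsilon.$$

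On the event above, these two bounds give
$$z_{N-1}\le2\max\Big(M_m,\ 5\epsilon\max_{0\le j\le m}M_j\Big),\qquad M_j=\prod_{i=N-j}^{N-1}\frac{g(X_i)}{q^*(X_i)}.$$
Given any value $N>m$, the factors of $M_j$ are independent with mean 1. By the martingale maximal inequality, $\max_jM_j\le\epsilon^{-1/2}$ except with probability at most $\sqrt\epsilon$. Also $E\sqrt{M_m}=(1-\Theta(\epsilon^2))^m=e^{-\Omega(1/\epsilon)}$, so $M_m\le\sqrt\epsilon$ with probability $1-o(1)$.

Thus $z_{N-1}\le10\sqrt\epsilon$ with probability at least $0.6$ for large $k$. By (4), $G\ge0.03\log k-O(1)$, which proves the claim. ∎

## VII. Conclusion

When every object must receive its own "Yes," $R$ takes the place of the entropy. For independent objects it gives the optimal average number of questions to within an absolute constant. For dependent objects confirmed in order, its largest possible error is $\Theta(\log k)$. We do not know the best constant, nor a formula for dependent objects confirmed in any order. In the meantime, anyone facing a long evening of Twenty Questions should ask to play all the games at once.
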